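# RandomPace: The Cost of Discarding a Configuration as Soon as It Falls Behind

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic configurators such as ROAR and SMAC drop a challenger as soon as it falls behind the incumbent, often after one run. ImpatientCapsAndRuns was inspired by this rule but replaces it with confidence tests. We ask what the rule itself achieves on an infinite pool. We prove a finite-time guarantee for ROAR and determine its worst-case work up to logarithmic factors. With a cutoff of order $\mathrm{OPT}/\delta$, this work is of order $\mathrm{OPT}\,\big(\frac1{\varepsilon\delta\gamma}+\frac1{\varepsilon^2\delta}\big)^2$, whereas order $\mathrm{OPT}/(\varepsilon^2\delta\gamma)$ is achievable. The loss can be avoided without becoming more patient. Our procedure RandomPace also ends a race at the first slip, but it races against a uniformly random constant pace. It attains the leading term of the ImpatientCapsAndRuns bound, including the needle-in-a-haystack speedup, with no assumption on the rest of the pool.

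## 1 Introduction

The runtime of a solver can depend heavily on its parameters. In *algorithm configuration* we look for a parameter setting that is fast on a distribution of inputs, and we pay for all solver time used in the search. When the space of settings is very large, the usual target is to compete with the best $\gamma$-fraction of the settings that can be sampled.

Two lines of work address this problem. Heuristic methods include ParamILS [8], SMAC, and SMAC's model-free version ROAR [7]. They keep an incumbent, race challengers against it on the same instances, and abandon a challenger once its total time is the larger. The guarantees we know of for these methods assert convergence in the limit on finite spaces. Methods with runtime bounds [10, 11, 15, 16] gather enough evidence to justify their decisions with high probability. Weisz et al. [17] identified impatience as one reason why the heuristics perform better, and designed ImpatientCapsAndRuns (ICAR) to capture it. However, ICAR's early rejections are still designed to be correct with high probability, while the heuristics may discard a good configuration nearly every time they meet it.

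In this paper we analyze the heuristics' own rule in the model of [17]. We show that ROAR has a finite-time guarantee on every pool (Theorem 1), which extends to SMAC's racing scheme. The resulting work bound is quadratic in $1/\gamma$ and $1/\delta$, and it is tight (Theorem 2). We then show that stopping every race at its first slip is compatible with the best known worst-case rate, provided the race is run against a random pace (Theorem 3).

Among less closely related work, Hall et al. [5] analyze a simplified configurator on specific target algorithms. Graham et al. [4] match SMAC empirically with a confidence-based method for bounded utilities. Top-quantile search with unit-cost samples is studied in [3]. Early abandonment of possibly good candidates appears in infinite-armed bandits [2] and in sequential search with known distributions [12]. Streaming bandit algorithms also race challengers against an incumbent [1], and Jin et al. [9] randomize the margin of such comparisons. Our main tools are the classical cyclic-shift arguments of Spitzer [13] and Takács [14].

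Section 2 gives the model, and Section 3 presents the algorithms and results. The appendices contain the proofs.

## 2 The Model

As in [17], a problem consists of a distribution $\Pi$ over configurations, a distribution $\Gamma$ over instances, and runtimes $R(i,j)\in[0,\infty]$. Running configuration $i$ on instance $j$ with timeout $\tau$ costs $\min\{R(i,j),\tau\}$. The *work* of a procedure is the sum of these costs. Let

$$R_\tau(i)=\mathbb E_{j\sim\Gamma}\min\{R(i,j),\tau\},\qquad q_\delta(i)=\inf\{x:\Pr\nolimits_{j\sim\Gamma}(R(i,j)>x)\le\delta\},$$

and let $R^\delta(i)=R_{q_\delta(i)}(i)$. The benchmark of [17] is
$$\mathrm{OPT}^\gamma_{\delta/2}=\inf\{x:\Pr\nolimits_{i\sim\Pi}(R^{\delta/2}(i)\le x)\ge\gamma\}.$$

Heuristics use one cutoff $\kappa$ for all configurations and minimize $R_\kappa$. We write $\mathrm{OPT}^\gamma[\kappa]$ for the same quantile with $R_\kappa$ in place of $R^{\delta/2}$.

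**Definition 1.** *A configuration $i$ is $(\varepsilon,\delta,\gamma)$-optimal [17] if $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}^\gamma_{\delta/2}$. It is $(\varepsilon,\gamma)$-optimal at cutoff $\kappa$ if $R_\kappa(i)\le(1+\varepsilon)\mathrm{OPT}^\gamma[\kappa]$.*

By Markov's inequality, a configuration of the second kind times out on at most a $(1+\varepsilon)\mathrm{OPT}^\gamma[\kappa]/\kappa$ fraction of instances. So $\kappa/\mathrm{OPT}^\gamma[\kappa]$ plays the role of $1/\delta$. The two notions differ in general, but they coincide in our lower bound.

Throughout, $\varepsilon\in(0,1/3)$, $\delta\in(0,1/5)$ and $\gamma,\zeta\in(0,1)$, and the benchmark in use is positive and finite. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors.

## 3 The Algorithms

### 3.1 The heuristic rule

Algorithm 1 is the racing procedure of ROAR [7], with adaptive capping [8] and no limit on the number of runs of the incumbent.

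---

**Algorithm 1** ROAR, with every run cut off at $\kappa$

Draw an incumbent $a_0\sim\Pi$. In round $t=1,2,\dots$:

1. Draw $j_t\sim\Gamma$ and run $a_{t-1}$ on it.
2. Draw a challenger $c_t\sim\Pi$. Start running it on $j_1,\dots,j_t$ in a uniformly random order.
3. At each *checkpoint*, discard $c_t$ if its total time exceeds that of $a_{t-1}$ on the same instances. Interrupt a run once this outcome is certain.
4. If $c_t$ passes every checkpoint, set $a_t=c_t$. Otherwise set $a_t=a_{t-1}$.

---

In [7] the checkpoints come after $1,3,7,\dots,t$ runs, and ties favor the challenger. We allow any checkpoints that include $1$ and $t$, and any tie-breaking rule. The *settling work* is the work done through the last round that ends with an incumbent that is not $(\varepsilon,\gamma)$-optimal at cutoff $\kappa$.

**Theorem 1.** *Let $\mathrm{OPT}=\mathrm{OPT}^\gamma[\kappa]$ and $\ell_t=\ln(12t^4/\zeta)$. With probability at least $1-\zeta$, for all $t\ge1$,*
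$$R_\kappa(a_t)\le\Big(1+\frac\varepsilon2\Big)\mathrm{OPT}+\frac{250\,\kappa\,\ell_t}{t}\Big(\frac1\varepsilon+\frac1\gamma\Big),\tag{1}$$
*and the settling work of Algorithm 1 is*
$$\tilde{\mathcal O}\bigg(\frac{\kappa^2}{\mathrm{OPT}}\Big(\frac1{\varepsilon\gamma}+\frac1{\varepsilon^2}\Big)^2\bigg).\tag{2}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\varepsilon,\delta,\gamma\in(0,c]$ and $\kappa=1/\delta$, there is a problem on which the two notions of Definition 1 coincide and both benchmarks equal some $\mathrm{OPT}\in[3,4]$. On this problem, for any checkpoints and tie-breaking rule, the settling work of Algorithm 1 is at least*
$$c\,\mathrm{OPT}\Big(\frac1{\varepsilon\delta\gamma}+\frac1{\varepsilon^2\delta}\Big)^2$$
*with probability at least $c$. If $\gamma\le\varepsilon$, all of this work precedes the first optimal incumbent.*

**Discussion.** *(i)* For $\gamma\le\varepsilon$, as in the main experiments of [17], the worst-case work is $\mathrm{OPT}/(\varepsilon\delta\gamma)^2$ up to logarithmic factors. This is $1/(\delta\gamma)$ times the bound for CapsAndRuns [16] on a random sample of the pool.

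*(ii)* ROAR does not take $\varepsilon$, $\gamma$ or $\zeta$ as input, so (1) applies for any choice of them.

*(iii)* SMAC lets a model propose every second challenger. If the proposals lie in a finite set $\Theta$, Theorem 1 holds for any model, with $\ell_t+\ln|\Theta|$ in place of $\ell_t$ and larger constants (Remark 5).

*(iv)* Theorem 2 combines two weaknesses. First, an incumbent that is slightly faster on most instances and very slow on a few eliminates almost every better challenger in one run. Second, a challenger that nearly ties with the incumbent can stay in the race for a constant fraction of all the instances. The first weakness makes the rounds numerous, and the second makes them expensive.

### 3.2 Racing against a random pace

Say that nonnegative numbers $X_1,\dots,X_N$ *keep pace $B$* if $X_1+\dots+X_k\le kB$ for all $k\le N$. Otherwise they *slip* at the first $k$ that violates this.

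Algorithm 2 stops each sequence of runs at its first slip, and every run uses a fresh instance. When the $X_k$ are runtimes, the $k$th run is interrupted as soon as the total would exceed $kB$. The algorithm takes a positive lower bound $\kappa_0$ on the benchmark.

---

**Algorithm 2** RandomPace

Set $\eta=\varepsilon/4$ and $m=\lceil1/\delta\rceil$, and let $C$ be a large absolute constant. At level $h=1,2,\dots$:

1. Set $U=2^{h-1}\kappa_0$, $\ell=\lceil C\ln\frac{2h}{\varepsilon\gamma\zeta}\rceil$, $Q=\lceil1600\ell/\eta^2\rceil$ and $N=Qm$.
2. *Screen.* Draw $\lceil2\ell/\gamma\rceil$ configurations from $\Pi$. Give each up to $50\ell$ runs with timeout $8U$. Let $\mathcal P$ be the list of those whose timeout indicators keep pace $1/4$.
3. Set $T=U$ and perform $n=Q|\mathcal P|$ *trials*:
   - Draw $i$ from $\mathcal P$, $B$ from $(0,T)$ and $\rho$ from $(3\delta/4,7\delta/8)$, independently and uniformly.
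   - *Warm-up.* Run $i$ on $m$ instances. Its runtimes must keep pace $36U$. Let $\tau$ be the longest of them.
   - *Race.* Run $i$ on $N$ instances with timeout $\tau$. Its capped runtimes must keep pace $B$, and its timeout indicators must keep pace $\rho$.
   - Any slip ends the trial. Otherwise the trial *wins*, and we set $T=B$.
4. If some trial won, return the configuration of the last winner.

---

**Theorem 3.** *Let $\mathrm{OPT}=\mathrm{OPT}^\gamma_{\delta/2}\ge\kappa_0$ and $F=\Pr_{i\sim\Pi}(R^{0.35}(i)\le18\,\mathrm{OPT})$. RandomPace returns an $(\varepsilon,\delta,\gamma)$-optimal configuration with probability at least $1-\zeta$. Its expected work is*
$$\tilde{\mathcal O}\Big(\frac{\mathrm{OPT}}{\varepsilon^2\delta\gamma}\,F+\frac{\mathrm{OPT}}\gamma\Big),\tag{3}$$
*where the hidden factors depend on $\mathrm{OPT}/\kappa_0$ only doubly logarithmically.*

**Discussion.** *(i)* For $F=1$, (3) has the order of the lower bound of Kleinberg et al. [10] for $1/\gamma$ configurations.

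*(ii)* Both terms of (3) are dominated by terms of ICAR's high-probability bound [17, Theorem 1]. That bound also contains the benchmarks for the coarser quantiles $2\gamma,4\gamma,\dots$, which may be infinite. We avoid them by doubling $U$ from below, as in [15]. The screen is modeled on ICAR's Precheck, and choosing a cap before racing follows [16]. The new component is the race.

*(iii)* A simplified version solves ROAR's own problem with expected work $\tilde{\mathcal O}(\kappa/(\varepsilon^2\gamma))$, in place of (2) (Remark 11).

**Insights and proof sketch.** By the ballot theorem, a challenger whose average advantage is $\Delta$ leads throughout with probability at least $\Delta/b$, where $b$ is its largest advantage on one instance. In a paired race, $b$ can be as large as $\kappa$. This gives the term $\kappa/(\gamma t)$ in (1). Against a constant pace $B$ we have $b\le B$, so the cutoff disappears from the survival probability.

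Randomizing the pace deals with near-ties. A first slip at run $k$ requires the $k$th running average to be a record, which has probability at most $1/k$. The pace must also land between the old and new records, which differ by at most $\tau/k$. Hence the expected work lost to runtime slips is at most $\tau(1+\ln N)$ per trial, for every runtime distribution. A configuration that beats $T$ by a factor $1+\varepsilon$ wins with probability $\Omega(\varepsilon^2)$. Since $\tau=\mathcal O(U/\delta)$, these two facts give (3).

## 4 Conclusions

The discard rule of ROAR and SMAC has a finite-time guarantee on infinite pools, but ROAR's worst-case cost is quadratic in $1/\delta$ and $1/\gamma$. Racing against a random pace removes this loss while still stopping at the first slip.

Our results concern the worst case. We have not optimized constants or run experiments, and paired comparisons may well help on typical benchmarks. It would be useful to find a rule that keeps their benefits and also satisfies (3).

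## A Proof of Theorem 1

We first show that the incumbent has a small empirical mean at some round between $t/2$ and $t$. We then show that this mean cannot grow much by round $t$, however often the incumbent changes. The probability inequalities we use, including Lemma 12, are collected in Appendix D. We begin with a form of the ballot theorem [14].

**Lemma 4.** *Let $d_1,\dots,d_s\le b$ have sum $D>0$. In a uniformly random order, all their nonempty partial sums are positive with probability at least $D/(bs)$.*

*Proof.* It suffices to show that at least $D/b$ cyclic shifts of any order have this property. Extend the sequence periodically, let $P_k$ be its partial sums with $P_0=0$, and put $G_k=\min_{l\ge k}P_l$. Then $G_s-G_0=D$ and
$$G_{k+1}-G_k=(G_{k+1}-P_k)_+\le b.$$
So at least $D/b$ of these $s$ increments are positive. A positive increment at $k$ means that $P_l>P_k$ for all $l>k$, so the shift starting at $k+1$ has the property. ∎

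*Proof of Theorem 1.* Write $\mu=\mathrm{OPT}$, $r(i)=R_\kappa(i)$ and $X(i,j)=\min\{R(i,j),\kappa\}$. Let $S_s(i)=\sum_{u\le s}X(i,j_u)$ and $Z_s=S_s(a_s)$, and put $c_0=a_0$. Since the last checkpoint uses all the instances,
$$Z_s\le S_s(a_{s-1})=Z_{s-1}+X(a_{s-1},j_s).\tag{4}$$

Fix $t$, and set $\eta=\varepsilon/12$, $\ell=\ell_t$ and $b=2\kappa\ell/\eta$. Consider four events.

- $E_1$: for all $1\le s\le t$ and $0\le u\le s$, we have $s\,r(c_u)\le(1+\eta)S_s(c_u)+b$.
- $E_2$: for all $1\le s<v\le t$, we have $\sum_{u=s}^{v-1}X(a_u,j_{u+1})\le(1+\eta)\sum_{u=s}^{v-1}r(a_u)+b$.
- $E_3$: for all $1\le s\le t$, the set $A_s=\{i:S_s(i)\le(1+\eta)s\mu+b\}$ has $\Pi(A_s)\ge\gamma/2$.
- $E_4$: some $s\in[t/2,t]$ satisfies $Z_s\le(1+\eta)s\mu+b+4\kappa\ell/\gamma$.

The challengers are independent of the instances, and $j_{u+1}$ is independent of the first $u$ rounds. Lemma 12 therefore gives $\Pr(E_1^c)\le2t^2e^{-\ell}$ and $\Pr(E_2^c)\le t^2e^{-\ell}$.

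The set $\{i:r(i)\le\mu\}$ has mass at least $\gamma$. By Lemma 12, each of its members lies outside $A_s$ with probability at most $e^{-\ell}$. By Fubini's theorem and Markov's inequality, more than half of its mass lies outside $A_s$ with probability at most $2e^{-\ell}$. Hence $\Pr(E_3^c)\le2te^{-\ell}$.

Now condition on instances satisfying $E_3$ and on the rounds before some $s\in[t/2,t]$. If $S_s(a_{s-1})$ obeys the bound in $E_4$, then so does $Z_s$. Otherwise every member of $A_s$ beats the incumbent by more than $4\kappa\ell/\gamma$ in total, and by at most $\kappa$ on each instance. By Lemma 4, such a challenger is drawn and wins with probability at least
$$\frac\gamma2\cdot\frac{4\ell}{\gamma s}\ge\frac{2\ell}t,$$
in which case $Z_s$ obeys the bound. There are at least $t/2$ such rounds, so $\Pr(E_3\cap E_4^c)\le e^{-\ell}$. Altogether, the four events hold except with probability $6t^2e^{-\ell}=\zeta/(2t^2)$.

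Suppose they hold, and take $s$ from $E_4$. Note that $\sum_{u=s}^{t-1}1/u\le1$. For $s\le v\le t$, apply (4), then $E_2$, and then $E_1$ to each $a_u$. This gives
$$Z_v\le Y_v:=Z_s+3b+(1+3\eta)\sum_{u=s}^{v-1}\frac{Z_u}u.$$
Thus $Y_{v+1}\le Y_v\big(1+\frac{1+3\eta}v\big)$, or equivalently
$$\frac{Y_{v+1}}{v+1}\le\frac{Y_v}v\Big(1+\frac{3\eta}{v+1}\Big).$$
Multiplying these inequalities and using $E_4$ yields
$$\frac{Z_t}t\le e^{3\eta}\,\frac{Z_s+3b}s\le e^{3\eta}\Big((1+\eta)\mu+\frac{8b+8\kappa\ell/\gamma}t\Big).$$
By $E_1$, we also have $r(a_t)\le(1+\eta)Z_t/t+b/t$. So both $Z_t/t$ and $r(a_t)$ are at most
$$e^{5\eta}\mu+e^{4\eta}\,\frac{9b+8\kappa\ell/\gamma}t,$$
which is at most the right side of (1). A union bound over $t$ proves (1).

Let $t_*$ be the least integer such that the second term of (1) is at most $\varepsilon\mu/2$ for all $t\ge t_*$. Then
$$t_*=\tilde{\mathcal O}\Big(\frac\kappa\mu\Big(\frac1{\varepsilon\gamma}+\frac1{\varepsilon^2}\Big)\Big),$$
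and every incumbent from round $t_*$ on is optimal. Our bound on $Z_t$ increases with $t$, so $Z_t\le(1+\varepsilon)\mu t_*$ for $t\le t_*$. With adaptive capping, round $t$ costs at most $Z_{t-1}+2\kappa\le2\mu t_*$. The settling work is therefore at most $2\mu t_*^2$, which is (2). ∎

**Remark 5.** Suppose every second challenger is chosen from a finite set $\Theta$ using past observations. Inequality (4), the events $E_2$ and $E_3$, and the bound on the cost of a round are unaffected. Extend $E_1$ to all of $\Theta$ by a union bound. For $E_4$, use only the random challengers. There are at least $t/8$ of them in $[t/2,t]$ when $t\ge4$, and smaller $t$ is trivial. This proves the claim about SMAC.

## B Proof of Theorem 2

We use three kinds of configuration. *Needles* are optimal, *decoys* keep needles from becoming the incumbent, and *shadows* nearly tie with decoys. Throughout, $c$ is sufficiently small.

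**The construction.** Put $g=\varepsilon$ if $\gamma\le\varepsilon$, and $g=1$ otherwise. Let
$$p=\frac{g+5\varepsilon}{\kappa-2},\qquad\sigma^2=p(1-p)(\kappa-2)^2.$$
Let $n$ be the largest multiple of $4$ not exceeding $1/(28\varepsilon\delta\gamma)$ in the first case, or $\sigma^2/(100\varepsilon^2)$ in the second. In the second case $\sigma^2\in[\kappa/2,2\kappa]$. So in both cases
$$n=\Omega\Big(\frac1{\varepsilon\delta\gamma}+\frac1{\varepsilon^2\delta}\Big).$$

Put $\xi=\varepsilon/(2n)$, and let $L$ be an absolute constant chosen below. Needles have mass $\gamma$. Decoys and shadows each have mass $(1-\gamma)/2\ge1/3$. The runtimes are as follows.

| Instance | Probability | Needle | Decoy | Shadow |
|---|---|---|---|---|
| hard | $2\delta$ | $\kappa$ | $\kappa-g$ | $\kappa-g-\xi$ |
| trap | $p$ | $2$ | $\kappa-g$ | $\kappa-g-\xi$ |
| rare | $L/n$ | $2$ | $2-g$ | $2-g-\xi+\varepsilon$ |
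| ordinary | the rest | $2$ | $2-g$ | $2-g-\xi$ |

All runtimes lie in $[1/2,\kappa]$, and each configuration takes its largest runtime with probability at least $2\delta$. Hence $R^\delta$, $R^{\delta/2}$ and $R_\kappa$ all equal the uncapped mean. A needle has mean $\mathrm{OPT}=4-4\delta$. The other means are at least $\mathrm{OPT}+5\varepsilon-\xi>(1+\varepsilon)\mathrm{OPT}$. So the needles are exactly the optimal configurations, in both senses.

**Lemma 6.** *There is an absolute constant $c_0>0$, not depending on $L$, such that with probability at least $c_0$ none of $a_{n/2},\dots,a_n$ is a needle. If $\gamma\le\varepsilon$, the same holds for $a_0,\dots,a_n$.*

*Proof.* Suppose $\gamma\le\varepsilon$, so that $p\le7\varepsilon\delta$. Except on traps, a needle is strictly slower than both other kinds. To pass the first checkpoint against them, it must therefore begin with a trap. The probability that any of $a_0,\dots,a_n$ is a needle is at most $\gamma+n\gamma p\le1/2$.

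Now suppose $\gamma>\varepsilon$. Let $\Delta_t$ be a decoy's total minus a needle's total on $j_1,\dots,j_t$. Its increments are i.i.d. with mean $5\varepsilon$ and variance $\sigma^2$, and they lie within $\kappa$ of their mean. Put $\omega=\sigma\sqrt n$. Then $\omega\ge10\varepsilon n$ and $\kappa/\omega=\mathcal O(\varepsilon)$.

By the Berry–Esseen theorem,
$$\Pr\big(\Delta_{n/4}-\mathbb E\Delta_{n/4}\le-2\omega\big)\ge\Phi(-4)-\mathcal O(\varepsilon)\ge\Phi(-4)/2.$$
By Kolmogorov's inequality, the centered partial sums of the next $3n/4$ increments stay below $\omega$ with probability at least $1/4$. These two events are independent. When both occur,
$$\Delta_t\le-\omega+5\varepsilon n\le-5\varepsilon n\qquad\text{for all }t\in[n/4,n].$$

Condition on such instances. The totals of a shadow and a decoy differ by at most $\varepsilon n$, so in these rounds a needle cannot replace either kind. A decoy beats a needle by at most $1$ on each instance. By Lemma 4, a needle incumbent is thus replaced by a decoy with probability at least $5\varepsilon/3$ per round. The probability that the incumbent is a needle throughout rounds $n/4,\dots,n/2$ is at most $(1-\varepsilon)^{n/4}\le1/2$. So $c_0=\Phi(-4)/16$ works. ∎

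*Proof of Theorem 2.* By Chebyshev's inequality, except with probability $9/L$, there are at least $L/4$ rare instances among the first $n/2$ and at most $2L$ among the first $n$. Condition on any such sequence of instances.

On a nonempty collection of at most $n$ instances, a shadow is strictly slower than a decoy if the collection contains a rare instance, and strictly faster otherwise. So in rounds $n/2,\dots,n$ a shadow never replaces a decoy. A decoy replaces a shadow whenever it begins with a rare instance, and such a challenge has probability at least $L/(12n)$ per round. Hence $a_{n/2},\dots,a_{3n/4}$ are all shadows with probability at most $e^{-L/48}$.

Let $k=\lfloor n/(8L)\rfloor$. Call a round $t\in(3n/4,n]$ *long* if its challenger is a shadow and none of the first $k$ instances in its random order is rare. These events are conditionally independent, and each has probability at least
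$$\frac13\Big(1-k\cdot\frac{4L}n\Big)\ge\frac16.$$
By Chebyshev's inequality, at least $n/48$ rounds are long, except with probability $96/n$.

Choose $L$, and then $c$, so that $9/L+e^{-L/48}+96/n\le c_0/2$. With probability at least $c_0/2$, the event of Lemma 6 holds and none of these exceptions occurs. The incumbent is then a decoy throughout rounds $3n/4,\dots,n$. In each long round the shadow is strictly ahead after each of its first $k$ runs, so it completes them. The settling work is therefore at least $(n/48)(k/2)=\Omega(n^2)$. The last claim of the theorem follows from the last claim of Lemma 6. ∎

## C Proof of Theorem 3

We first prove two properties of pace tests. We then show that winners are accurate, that a good winner appears once $U$ is large enough, and that each level is cheap.

**Lemma 7.** *Let $X_1,\dots,X_N$ be i.i.d. in $[0,b]$.*

*(a) They keep a fixed pace $B>0$ with probability at least $1-\mathbb EX_1/B$.*

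*(b) If $B>0$ is independent of them and uniform on an interval of length $w$, they slip at $k$ with probability at most $b/(wk^2)$.*

*Proof.* Let $\bar X_k$ be the average of the first $k$ variables. For (a), condition on the multiset of values and apply Lemma 4 to $d_k=B-X_k\le B$. The conditional probability is at least $1-\bar X_N/B$. Now take expectations.

For (b), put $M_0=0$ and $M_k=\max_{l\le k}\bar X_l$. A slip at $k$ means $M_{k-1}\le B<M_k$, so its probability is at most $\mathbb E(M_k-M_{k-1})/w$. This settles $k=1$.

For $k\ge2$, we have $M_k-M_{k-1}\le(\bar X_k-\bar X_{k-1})_+\le b/k$. This increment is positive only if all proper nonempty partial sums of $X_1-\bar X_k,\dots,X_k-\bar X_k$ are negative. At most one cyclic shift of these $k$ numbers has that property, because the shift must start at the unique maximum of their periodic partial sums. By exchangeability, the increment is positive with probability at most $1/k$. ∎

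Write $\mu=\mathrm{OPT}^\gamma_{\delta/2}$. Call $i$ *good* if $R^{\delta/2}(i)\le\mu$. Good configurations have mass at least $\gamma$. Let $U_*$ be the first value of $U$ that is at least $(1+\eta)\mu$. Since $\kappa_0\le\mu$ and $\eta\le1/12$, we have $U_*\le2(1+\eta)\mu$ and $8U_*\le18\mu$.

**Lemma 8.** *Except with probability $2e^{-\ell}$, a given trial either does not win or satisfies $R^\delta(i)\le(1+\eta)B+\eta U/20$.*

*Proof.* A completed warm-up has $\tau\le36mU$. Condition on $i,\tau,B,\rho$, and imagine that all $N$ runs of the race are completed. Apply Lemma 12 to the capped runtimes and to the timeout indicators. Except with probability $2e^{-\ell}$, a win implies
$$R_\tau(i)\le(1+\eta)B+\frac{2\tau\ell}{\eta N}\le(1+\eta)B+\frac{\eta U}{20}$$
and
$$\Pr\nolimits_j(R(i,j)>\tau)\le(1+\eta)\frac{7\delta}8+\frac{2\ell}{\eta N}<\delta.$$
The second inequality gives $q_\delta(i)\le\tau$, so $R^\delta(i)\le R_\tau(i)$. ∎

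**Lemma 9.** *Consider a level with $U\ge U_*$. Put $x=(1+\eta)\mu$ if $U=U_*$, and $x=U$ otherwise. Except with probability $2e^{-\ell}$, some trial wins with $B\le x$.*

*Proof.* We follow a good configuration $i$ through the three tests.

*Screen.* If $q_{\delta/2}(i)\le8U$, a run times out with probability at most $\delta/2\le1/8$. Otherwise Markov's inequality for the capped runtime gives the same bound $1/8$. By Lemma 7(a), $i$ passes with probability at least $1/2$. So $\mathcal P$ contains a good configuration, except with probability $(1-\gamma/2)^{2\ell/\gamma}\le e^{-\ell}$. Condition on such a $\mathcal P$.

*Warm-up.* Represent the $m$ runtimes as $q_{V_1}(i),\dots,q_{V_m}(i)$, with the $V_k$ independent and uniform on $(0,1)$. The event $\min_kV_k\in[\delta/2,2\delta/3]$ has probability
$$\Big(1-\frac\delta2\Big)^m-\Big(1-\frac{2\delta}3\Big)^m\ge\frac{m\delta}6\Big(1-\frac{2\delta}3\Big)^{m-1}\ge\frac1{18}.$$
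On this event, capping at $q_{\delta/2}(i)$ changes none of the runtimes. The capped runtimes have unconditional mean at most $U$, so they fail to keep pace $36U$ with probability at most $1/36$. Hence, with probability at least $1/36$, the warm-up finishes with $q_{2\delta/3}(i)\le\tau\le q_{\delta/2}(i)$.

*Race.* For such a $\tau$, we have $R_\tau(i)\le\mu$, and the timeout probability is at most $2\delta/3$. Fix $B$ and $\rho$. By Lemma 7(a), the two paces are kept with probabilities at least $1-\mu/B$ and $1/9$. Both events are decreasing in the independent runtimes. By Harris's inequality, they occur together with at least the product of these probabilities.

A trial with pace $B$ therefore wins with probability at least $(1-\mu/B)/(324|\mathcal P|)$. Until some trial wins with $B\le x$, we have $x\le T\le2x$. Put $y=x/(1+\eta)\ge\mu$. Each trial produces such a win with probability at least
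$$\frac1{324|\mathcal P|}\cdot\frac1{2x}\int_y^x\frac{B-y}x\,dB=\frac{\eta^2}{1296(1+\eta)^2|\mathcal P|}\ge\frac{\eta^2}{1600|\mathcal P|}.$$
All $Q|\mathcal P|$ trials fail to do so with probability at most $e^{-\ell}$. ∎

**Lemma 10.** *The expected work of a level, given that it is reached, is*
$$\tilde{\mathcal O}\Big(\frac U\gamma+\frac{U\,\mathbb E|\mathcal P|}{\varepsilon^2\delta}\Big).$$

*Proof.* The screen costs $\mathcal O(U\ell^2/\gamma)$. Condition on a nonempty $\mathcal P$. Each warm-up costs at most $36mU$.

A race that ends with a slip at run $k$ costs at most $kT$. Applying Lemma 7(b) to each of the two paces, the expected cost per trial of races that do not win is at most
$$\sum_{k=1}^NkT\Big(\frac{36mU}{Tk^2}+\frac8{\delta k^2}\Big)\le44mU(1+\ln N).$$

It remains to pay for winners. Let $\psi(B)$ be the probability that a trial with pace $B$ wins, and let $\Psi(x)=\int_0^x\psi(B)\,dB\le x$. From state $T$, a trial wins with probability $\Psi(T)/T$. Given the past and a win, $B$ has density $\psi/\Psi(T)$ on $(0,T)$, so $\Psi(B)/\Psi(T)$ is uniform on $(0,1)$.

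Successive wins therefore reduce $\ln\Psi(T)$ by independent exponential variables of mean one. Initially $\Psi(T)\le U$, so the expected number of wins from states with $\Psi(T)>U/n$ is at most $1+\ln n$. Each of these races costs at most $NU$. From any other state, the expected cost per trial of winning races is at most
$$NT\cdot\frac{\Psi(T)}T\le\frac{NU}n.$$
Winning races thus cost at most $NU(2+\ln n)$ in expectation. Substituting $n=Q|\mathcal P|$ and $N=Qm$ completes the proof. ∎

*Proof of Theorem 3.* A level has $\mathcal O(\ell^2/(\varepsilon^2\gamma))$ trials. For $C$ large enough, the exceptions in Lemmas 8 and 9 therefore have total probability at most $\gamma\zeta/(4h^2)$ at level $h$. With probability at least $1-\zeta$, none ever occurs.

In that case the algorithm stops at some $U\le U_*$. Its last winner has $B\le(1+\eta)\mu$. If $U<U_*$, this holds because $B\le U$. If $U=U_*$, it follows from Lemma 9, since winning paces decrease. Lemma 8 now gives
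$$R^\delta(i)\le(1+\eta)^2\mu+\eta U_*/20\le(1+\varepsilon)\mu.$$

For the work, first consider $U\le U_*$. If $R^{0.35}(i)>18\mu$, then $q_{0.35}(i)>8U$. So each screening run of $i$ times out with probability above $0.35$. By Hoeffding's inequality, $i$ passes with probability at most $e^{-\ell}\le\gamma$. Also $F\ge\gamma$, because $R^{0.35}\le R^{\delta/2}$. Hence $\mathbb E|\mathcal P|\le2F\lceil2\ell/\gamma\rceil$. Summing Lemma 10 over these geometrically increasing values of $U$ gives (3).

For $s\ge1$, the level with $U=2^sU_*$ is reached with probability at most $(\gamma/4)^s$. Using $|\mathcal P|\le\lceil2\ell/\gamma\rceil$, these levels contribute $\tilde{\mathcal O}(\mu/(\varepsilon^2\delta))$ in total. This is absorbed in (3), since $F\ge\gamma$. ∎

**Remark 11.** For the objective at cutoff $\kappa$, replace $R$ by $\min\{R,\kappa\}$, omit the warm-up, and set $\tau=\kappa$ and $m=\lceil\kappa/U\rceil$. No race run then times out, so $\rho$ is not needed. Take $\mu=\mathrm{OPT}^\gamma[\kappa]$, and call $i$ good if $R_\kappa(i)\le\mu$.

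The proofs of Lemmas 8 and 9 apply with $R_\kappa$ in place of $R^\delta$, since $\tau\le mU$ and Markov's inequality handles the screen. The proof of Lemma 10 bounds the cost of a level by $\tilde{\mathcal O}((\kappa+U)/(\varepsilon^2\gamma))$. Summing over levels gives $\tilde{\mathcal O}(\kappa/(\varepsilon^2\gamma))$, where the hidden factors now include powers of $\log(\kappa/\kappa_0)$.

## D Probability Inequalities

**Lemma 12.** *Let $X_1,\dots,X_N\in[0,b]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_N$. For $\eta\in(0,1]$ and $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_kX_k\le(1+\eta)\sum_k\mu_k+\frac{2b\ell}\eta,\qquad\sum_k\mu_k\le(1+\eta)\sum_kX_k+\frac{2b\ell}\eta.$$

*Proof.* Rescale so that $b=1$. For $x\in[0,1]$, convexity gives $e^{\eta x}\le1+\eta(1+\eta)x$ and $e^{-\eta x}\le1-\frac\eta{1+\eta}x$. Hence both
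$$\exp\Big(\eta\sum_kX_k-\eta(1+\eta)\sum_k\mu_k\Big)\quad\text{and}\quad\exp\Big(\frac\eta{1+\eta}\sum_k\mu_k-\eta\sum_kX_k\Big)$$
have expectation at most one. Apply Markov's inequality. ∎

We also use the following standard results. In the first three, $S_k$ is the sum of $k$ i.i.d. centered variables of variance $\sigma^2$.

- **Berry–Esseen.** If the summands are at most $b$ in absolute value, the distribution function of $S_N/(\sigma\sqrt N)$ is uniformly within $b/(\sigma\sqrt N)$ of the standard normal distribution function $\Phi$.
- **Kolmogorov.** For $x>0$, $\Pr(\max_{k\le N}|S_k|\ge x)\le N\sigma^2/x^2$.
- **Hoeffding.** If the summands lie in an interval of length one, then $\Pr(S_N\le-Nx)\le e^{-2Nx^2}$ for $x>0$.
- **Harris [6].** If events $A$ and $A'$ are both decreasing in finitely many independent variables, then $\Pr(A\cap A')\ge\Pr(A)\Pr(A')$.
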